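# Calibrating Approximate Model Counts for Parameter Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters of a symbolic probabilistic model can be learned on a partially compiled arithmetic circuit, in which subformulas without trainable parameters are replaced by approximate model counts. Dierckx, Dubray and Nijssen proved an additive bound on the resulting gradient. We determine the optimal bound under their hypothesis, and show that it still allows derivatives of the wrong sign. We then introduce *calibration*, which chooses the approximated constants jointly, using polynomially many calls to an approximate counter before training. It applies to *separated* circuits, whose branching variables occur in no approximation node. For all parameter values at once, the error on each derivative is at most $\varepsilon$ times the pivotal probability of its parameter. For monotone queries, such as network reliability, every derivative therefore has *relative* error $\varepsilon$, however small it is. The guarantee for monotone queries also holds with arbitrary branching if a bounded number of approximation nodes are multiplied together. Without monotonicity, relative error cannot be obtained at polynomial cost unless the polynomial hierarchy collapses.

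**Keywords:** Model Counting · Parameter Learning · Knowledge Compilation

## 1 Introduction

Many neurosymbolic systems are trained by differentiating a *weighted model count* (WMC). Usually, a query $F$ is compiled once into an arithmetic circuit (AC) for its probability $P[F]$, and this AC is reused at every gradient step. Since complete compilation can be too expensive, Dierckx, Dubray and Nijssen [4] stop compiling whenever a subformula has no trainable parameter, and insert an approximate count instead. Their main theorem states that the resulting $\varepsilon$-approximation $\tilde P[F]$ satisfies, for every parameter $w$,

$$|\partial_w\tilde P[F]|\le|\partial_wP[F]|+\varepsilon\left(\tfrac34+\tfrac12\varepsilon\right).\tag{1}$$

However, a derivative is a difference of counts, and it can be exponentially smaller than the counts themselves. An additive bound then does not even determine its sign.

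In this work, we first replace (1) by the optimal bound under the same hypothesis. Our main result then removes the additive term. For separated circuits, which the compiler of [4] produces when it branches on trainable variables, we compute constants such that

$$|\partial_w\tilde P[F]-\partial_wP[F]|\le\varepsilon\,|\partial_wP[F]|$$

for every parameter in which $F$ is monotone, and for all parameter values. For the other parameters, a pivotal probability replaces $|\partial_wP[F]|$. The circuit and the cost of a training step are unchanged. The price is a polynomial number of calls to the approximate counter, at inverse-polynomial tolerance, all made before training.

## 2 Related Work

The closest result is (1). In later work [5], the same authors use a different form of partial compilation, with a lower-bound and an upper-bound AC, to obtain gradients at a bounded distance from the true ones. Other recent methods bound the error on the count itself, through early termination of the search [13] or tensor compression [2].

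Relative guarantees are known at a *fixed* parameter vector. WeightME [7] gives one when the posterior and prior probabilities of the variable differ by a constant, but it needs new model samples when the parameters change. AdaBan [1] gives one for Banzhaf values of positive DNF formulas, and may need exponentially many compilation steps. For a monotone formula, the Margulis–Russo formula [9] expresses a derivative as a single count, which can be approximated afresh at each step. To our knowledge, no earlier method gives a relative guarantee for all parameter values from a given partial AC and polynomially many approximate counts.

We borrow several ideas from other areas. Estimating a difference directly is the principle of difference estimators in streaming [14]. Detecting product structure by exchanging coordinates of two assignments is familiar from direct sum and partitionability testing [3]. Moitra [8] counts approximately with linear programs whose feasible solutions are all accurate. Theorem 1 rests on the standard orthogonal decomposition of product spaces [9], and Theorem 3 uses the determinant argument for the eluder dimension of linear classes [10].

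## 3 Learning with Calibrated Circuits

This section fixes the setting and gives the optimal bound for nodes that are approximated one at a time. It then presents calibration and its guarantee.

**Problem Setting** We consider independent finite-valued variables. Those in $\mathcal D_{NT}$ have known positive rational probabilities. A variable $D\in\mathcal D_T$ takes the value $w$ with probability $p_w$, given by a softmax of trainable logits, as in [4]. We write $\theta$ for the vector of logits and $\partial_w$ for the derivative with respect to the logit of $w$.

A *formula* is a predicate on these variables, given by a Boolean circuit. This covers CNF formulas and the projected Horn formulas of Schlandals [6]. A number $\tilde c$ is an *$\varepsilon$-approximation* of $c$ if $c/(1+\varepsilon)\le\tilde c\le(1+\varepsilon)c$. A *call at tolerance $\gamma$* returns a rational $\gamma$-approximation of the probability of a formula over known variables. Running times count each call as one step.

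In a *partial AC*, each node has a scope and represents a formula over that scope. There are four kinds of nodes:

- the constants $0$ and $1$;
- sum nodes, which branch on a variable absent from the scopes of their children and weight each child by the probability of its value;
- product nodes, which conjoin children with disjoint scopes;
- approximation nodes $a$, which have a formula $G_a$ over a nonempty scope $S_a\subseteq\mathcal D_{NT}$ and output a constant $\tilde c_a$ in place of $c_a=P[G_a]$.

The scope of a node contains those of its children and, for a sum node, the branching variable. Let $m$ be the number of approximation nodes.

A *term* is a set $A$ of approximation nodes with disjoint scopes. We put $G_A=\bigwedge_{a\in A}G_a$, $c_A=\prod_{a\in A}c_a$ and $\tilde c_A=\prod_{a\in A}\tilde c_a$. We also allow a term $\bot$, with a false formula and $c_\bot=\tilde c_\bot=0$.

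An assignment $\omega$ *selects* a term $A(\omega)$ as follows. From the root, follow the branch designated by $\omega$ at sum nodes and all children at product nodes, and collect the approximation nodes reached. If the constant $0$ is reached, the term is $\bot$. The selection below a node depends only on its scope, so induction on the circuit gives

$$P[F]=\mathbb E_\omega\,c_{A(\omega)},\qquad\tilde P[F]=\mathbb E_\omega\,\tilde c_{A(\omega)}.\tag{2}$$

**Node-by-Node Approximation** The proof of (1) divides the error budget at product nodes: each of $k$ children receives the $k$-th root of the allowed factor. This ensures that $\tilde c_A$ is an $\varepsilon$-approximation of $c_A$ for every selected term, which is all that our first result assumes.

**Theorem 1.** *Consider any partial AC in which $\tilde c_A$ is an $\varepsilon$-approximation of $c_A$ for every selected term $A$. Let $\lambda=\varepsilon(2+\varepsilon)/(1+\varepsilon)$. Then, for all $\theta$ and $w$,*

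$$|\partial_w\tilde P[F]-\partial_wP[F]|\le\frac\lambda4,\qquad\|\nabla\tilde P[F]-\nabla P[F]\|_2\le\frac\lambda{\sqrt8}.$$

*Both bounds are optimal for every $\varepsilon>0$. If instead the constants are random in $[0,1]$ and each selected term is an $\varepsilon$-approximation with probability at least $1-\delta$, then, for each fixed $\theta$,*

$$\mathbb E\,\|\nabla\tilde P[F]-\nabla P[F]\|_2^2\le(\varepsilon^2+\delta)/2.$$

*(Proof in Appendix A.1).*

We have $\lambda/4<\varepsilon/2$. For $\varepsilon=0.8$, the additive term falls from $0.92$ in (1) to about $0.31$. The Euclidean bounds do not depend on the number of parameters, and the last one gives a dependence on $\delta$, which [4] left for future work.

**Calibration** Let $F|_u$ be $F$ with $D$ set to $u$, and let $\oplus$ denote exclusive or. The derivative for a value $w$ of $D$, and its *pivotal probability*, are

$$\partial_wP[F]=p_w\sum_up_u\big(P[F|_w]-P[F|_u]\big),\qquad\mathrm{Piv}_w=p_w\sum_up_u\,P[F|_w\oplus F|_u].$$

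We always have $\mathrm{Piv}_w\le1/4$. We call $F$ *monotone in $w$* if $F|_u\models F|_w$ for all $u$, or $F|_w\models F|_u$ for all $u$. In that case $\mathrm{Piv}_w=|\partial_wP[F]|$. Reliability queries in probabilistic graphs are monotone in every parameter.

Let $Y$ be the union of the scopes $S_a$. Let $n=|Y|\ge1$, and let $q$ be the largest domain size in $Y$. The circuit is *separated* if no sum node branches on a variable of $Y$.

Every query has a separated partial AC. It suffices to make the compiler of [4] always branch on a trainable variable, and to treat known variables fixed by propagation as one-variable approximation nodes. This choice is always available, since that compiler stops when no trainable variable is left. It may give a larger circuit than unrestricted branching.

Our aim is that terms with nearly the same models receive nearly the same error, so that the errors cancel in a derivative. For two given formulas, this can be arranged by counting the assignments on which they differ. The difficulty is that a circuit selects exponentially many terms, and nearly equivalent terms may partition the variables in different ways.

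The key observation is that if $G_A$ is close to $G_B$, then each factor $G_a$ of $A$ almost factorizes along the scopes of $B$. Algorithm 1 records all these approximate factorizations of $G_a$ in a single binary tree. It uses three subroutines, constructed in Appendix A:

- `Compare`$(G,H)$ returns an interval containing $\ln(P[G]/P[H])$, which is short when $G$ and $H$ have nearly the same models.
- `Swap`$(G,T)$ scores how far $G$ is from factorizing between $T$ and its other variables.
- `Slice`$(G,T)$ returns a formula over $T$ that serves as the approximate factor.

**Algorithm 1:** Calibration of the approximation nodes

```
 1  replace the nodes whose count is 0 by the constant 0
 2  for each j ∈ Y, add a dummy node with formula ⊤ and scope {j}
 3  foreach node a do
 4      𝓑 ← {S_a};  H[a,S_a] ← G_a
 5      require z[a,S_a] ∈ Compare(G_a, ⊤)
 6      foreach node b with S_a ∩ S_b ≠ ∅, by increasing Swap(G_a, S_a ∩ S_b), do
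 7          foreach E ∈ 𝓑 with E′ = E ∩ S_b and E″ = E \ S_b both nonempty do
 8              replace E by E′ and E″ in 𝓑
 9              H[a,E′] ← Slice(G_a, E′);  H[a,E″] ← Slice(G_a, E″)
10              require z[a,E] − z[a,E′] − z[a,E″] ∈ Compare(H[a,E], H[a,E′] ∧ H[a,E″])
11          𝓑[a,b] ← {E ∈ 𝓑 : E ⊆ S_b}
12          K[a,b] ← ⋀ H[a,E] and Z[a,b] ← Σ z[a,E], over E ∈ 𝓑[a,b]
13  foreach pair a, b with S_a ∩ S_b ≠ ∅ do
14      require Z[a,b] − Z[b,a] ∈ Compare(K[a,b], K[b,a])
15  find a rational solution z of all requirements by linear programming
16  return c̃_a = exp(z[a,S_a]) for every node a
```

The unknown $z_{a,E}$ stands for $\ln P[H_{a,E}]$. Each scope is split along its weakest dependencies first (lines 6–9). Every block is tied to its two parts (line 10), and overlapping nodes are tied on their common variables (line 14). The constants are returned through their logarithms, and the guarantees concern exact evaluation of the circuit.

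**Theorem 2.** *Consider a separated partial AC for $F$ and a rational $0<\varepsilon\le1$. Algorithm 1 runs in polynomial time and makes $O((m+n)^2+mn^2q)$ calls at tolerance $\gamma=\varepsilon/(10^4n^2)$. Each call involves at most $2\max_a|S_a|$ probabilistic variables. With the returned constants, for all $\theta$ and $w$,*

$$|\tilde P[F]-P[F]|\le\varepsilon\min\big(P[F],1-P[F]\big),\qquad|\partial_w\tilde P[F]-\partial_wP[F]|\le\varepsilon\,\mathrm{Piv}_w.$$

*In particular, if $F$ is monotone in $w$, then*

$$|\partial_w\tilde P[F]-\partial_wP[F]|\le\varepsilon\,|\partial_wP[F]|.$$

*(Proof in Appendix A.2).*

For a monotone query and $\varepsilon<1$, every derivative thus has the correct sign. The derivatives of $\ln P[F]$ and $\ln(1-P[F])$, where defined, are correct within a factor $(1+\varepsilon)/(1-\varepsilon)$.

If the counter is randomized and succeeds with probability $2/3$, we replace each of the $M$ calls by a median of $O(\log(M/\delta))$ runs. With probability $1-\delta$, Theorem 2 then holds for all $\theta$ simultaneously, and hence throughout training.

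## 4 Extent of the Guarantees

This section examines the hypotheses of Theorem 2 through three questions: I) Is calibration needed? II) Can the compiler branch freely? III) Can relative error be obtained without monotonicity?

**I) Is calibration needed?** Consider the monotone query

$$F=(y_1\vee y_2)\wedge(x\vee y_1\vee y_3),\qquad P[y_1]=1-t,\quad P[y_2]=P[y_3]=\tfrac12,$$

where $x$ is trainable and currently has probability $1/2$. Branching on $x$ gives two approximation nodes, with $c_\top'=1-t/2$ and $c_\bot'=1-3t/4$. The derivative for $x=\top$ is $t/16>0$.

The valid $\varepsilon$-approximations $c_\top'/(1+\varepsilon)$ and $(1+\varepsilon)c_\bot'$ give a derivative that tends to $-\lambda/4$ as $t\to0$. Since $t$ can be exponentially small in the input length, no inverse-polynomial tolerance on the individual nodes guarantees the sign.

**II) Can the compiler branch freely?** A second algorithm handles arbitrary circuits, at a cost that is polynomial when the selected terms have bounded size. This includes all circuits compiled without component decomposition, for which $r=1$ below. Its calls concern the whole query or circuit.

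**Theorem 3.** *Consider any partial AC for $F$ whose selected terms contain at most $r$ approximation nodes, and a rational $0<\varepsilon\le1$. In time polynomial in the input length and $(m+1)^r$, using calls at tolerance $\varepsilon$ divided by such a polynomial, one can compute constants such that, for all $\theta$ and all $w$ in which $F$ is monotone,*

$$|\tilde P[F]-P[F]|\le\varepsilon P[F],\qquad|\partial_w\tilde P[F]-\partial_wP[F]|\le\varepsilon\,|\partial_wP[F]|.$$

*(Proof in Appendix A.3).*

**III) Can relative error be obtained without monotonicity?** Calls at inverse-polynomial tolerance can be answered in randomized polynomial time with an NP oracle [11]. The usual threshold reduction from exact counting therefore shows that $\mathrm{Piv}_w$ cannot be replaced by $|\partial_wP[F]|$ for all queries in Theorem 2, unless the polynomial hierarchy collapses.

**Theorem 4.** *Suppose that a randomized polynomial-time algorithm with an NP oracle finds the sign of any nonzero $\partial_wP[F]$ with probability $2/3$, for separated circuits with one trainable binary variable and two approximation nodes. Then the polynomial hierarchy collapses. (Proof in Appendix A.4).*

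## 5 Conclusion

We gave the optimal gradient bound for node-by-node approximation, and showed that choosing the constants jointly gives relative guarantees for monotone queries on separated circuits. Our results are theoretical. We have not implemented the algorithms or optimized the tolerance in Theorem 2. It remains open whether polynomial cost is possible when both the branching and the size of the terms are unrestricted. As in [4], approximation nodes may not contain trainable parameters.

## References

1. Abramovich, O., Deutch, D., Frost, N., Kara, A., Olteanu, D.: Banzhaf values for facts in query answering. arXiv:2308.05588 (2023)
2. Badreddine, S., van Krieken, E., Serafini, L., Vergari, A.: Where to approximate in neurosymbolic inference? arXiv:2611.13862 (2026)
3. Bogdanov, A., Prakriya, G.: Direct sum and partitionability testing over general groups. ECCC TR20-164 (2020)
4. Dierckx, L., Dubray, A., Nijssen, S.: Parameter learning using approximate model counting. In: NeSy (2024)
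5. Dierckx, L., Dubray, A., Nijssen, S.: Learning from logical constraints with lower- and upper-bound arithmetic circuits. In: IJCAI. pp. 5012–5020 (2025)
6. Dubray, A., Schaus, P., Nijssen, S.: Probabilistic inference by projected weighted model counting on Horn clauses. In: CP (2023)
7. Maene, J., Derkinderen, V., De Raedt, L.: On the hardness of probabilistic neurosymbolic learning. In: ICML (2024)
8. Moitra, A.: Approximate counting, the Lovász local lemma and inference in graphical models. arXiv:1610.04317 (2016)
9. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
10. Russo, D., Van Roy, B.: Eluder dimension and the sample complexity of optimistic exploration. In: NIPS (2013)
11. Stockmeyer, L.: The complexity of approximate counting. In: STOC (1983)
12. Toda, S.: PP is as hard as the polynomial-time hierarchy. SIAM Journal on Computing **20**(5) (1991)
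13. Valentin, T., Genevès, P., Werner, L., Chlyah, S., Layaïda, N., Gesbert, N.: DPNL: A DPLL-based algorithm for probabilistic neurosymbolic learning. arXiv:2610.06270 (2026)
14. Woodruff, D.P., Zhou, S.: Tight bounds for adversarially robust streams and sliding windows via difference estimators. In: FOCS (2021)

## A Proof of the Theorems

We first construct the three subroutines and prove that Algorithm 1 makes the error of a term Lipschitz in its set of models. Until the end of Appendix A.2, $\gamma=\varepsilon/(10^4n^2)$. A call changes a positive count by a factor in $[e^{-\gamma},e^\gamma]$, and it returns $0$ exactly when the count is $0$.

We write $\mathrm{TV}$ for total variation distance and $\mu^T$ for the marginal of $\mu$ on $T$. Taking marginals does not increase $\mathrm{TV}$, and $\mathrm{TV}(\mu\otimes\pi,\mu'\otimes\pi')\le\mathrm{TV}(\mu,\mu')+\mathrm{TV}(\pi,\pi')$.

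For a satisfiable formula $G$, let $\mu_G$ be the law of its scope conditioned on $G$. For satisfiable $G,H$ over the same scope, put $d(G,H)=\mathrm{TV}(\mu_G,\mu_H)$. Summing $\min(\mu_G,\mu_H)$ gives

$$d(G,H)=1-\frac{P[G\wedge H]}{\max(P[G],P[H])}\le\frac{P[G\oplus H]}{\max(P[G],P[H])}.\tag{3}$$

**Lemma 1 (`Compare`).** *For satisfiable $G,H$, three calls give a rational interval of length at most $5\gamma\,d(G,H)$ that contains $\ln(P[G]/P[H])$.*

*Proof.* Estimate $\alpha=P[G\wedge\neg H]$, $\beta=P[H\wedge\neg G]$ and $\kappa=P[G\wedge H]$. Write the answers as $\alpha e^{s_1}$, $\beta e^{s_2}$ and $\kappa e^{s_3}$, with $|s_i|\le\gamma$. For $t\in[0,1]$, let $\alpha_t=\alpha e^{ts_1}$, $\beta_t=\beta e^{ts_2}$, $\kappa_t=\kappa e^{ts_3}$, and

$$\varphi(t)=\ln\frac{\kappa_t+\alpha_t}{\kappa_t+\beta_t},\quad f_t=\frac{\alpha_t}{\kappa_t+\alpha_t},\quad g_t=\frac{\beta_t}{\kappa_t+\beta_t},\quad d_t=\max(f_t,g_t).$$

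The target is $\varphi(0)$, and $d_0=d(G,H)$ by (3). Any two of the $d_t$ are within a factor $e^{2\gamma}$ of each other. Moreover,

$$|\varphi'(t)|=|f_ts_1-g_ts_2+(g_t-f_t)s_3|\le\gamma(f_t+g_t+|f_t-g_t|)=2\gamma d_t.$$

Hence $|\varphi(1)-\varphi(0)|\le2.2\gamma d_1$, where $\varphi(1)$ and $d_1$ are determined by the answers.

If $d_1=0$, return $\{0\}$. Otherwise, take the interval of radius $2.2\gamma d_1$ around $\varphi(1)$ and round each endpoint outwards by at most $0.1\gamma d_1$. This needs polynomially many bits. The length is at most $4.6\gamma e^{2\gamma}d_0\le5\gamma d_0$. ∎

For a law $\mu$ on the variables $S$ and a set $T\subseteq S$, define

$$\rho(T)=\mathrm{TV}(\mu,\mu^T\otimes\mu^{S\setminus T})=\rho(S\setminus T).$$

**Lemma 2.** *The following hold.*

*(a) If $T$ and $S\setminus T$ are independent under a law $\pi$, then $\rho(T)\le3\,\mathrm{TV}(\mu,\pi)$.*

*(b) For $E\subseteq S$, $\mathrm{TV}(\mu^E,\mu^{E\cap T}\otimes\mu^{E\setminus T})\le\rho(T)$.*

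*(c) For disjoint $E_1,\dots,E_k$, $\mathrm{TV}(\mu^{\bigcup_iE_i},\bigotimes_i\mu^{E_i})\le\sum_i\rho(E_i)$.*

*(d) $\rho(T_1\cap\dots\cap T_k)\le2\sum_i\rho(T_i)$.*

*Proof.* For (a), pass from $\mu$ to $\pi=\pi^T\otimes\pi^{S\setminus T}$, and then replace each marginal of $\pi$ by that of $\mu$. For (b), take marginals on $E$. For (c), use (b) to split off one $E_i$ at a time.

For (d), let $E_0=S$, $E_i=E_{i-1}\cap T_i$ and $s=\sum_i\rho(T_i)$. By (b), $\mu^{E_{i-1}}$ is within $\rho(T_i)$ of $\mu^{E_i}\otimes\mu^{E_{i-1}\setminus E_i}$. Thus $\mu$ is within $s$ of $\mu^{E_k}\otimes\pi$ for some law $\pi$. Taking marginals shows that $\pi$ is within $s$ of $\mu^{S\setminus E_k}$, so $\rho(E_k)\le2s$. ∎

**Lemma 3 (`Swap` and `Slice`).** *Let $G$ be a satisfiable formula over $S$, with $|S|\le n$, and let $\mu=\mu_G$.*

*(a) One call gives a score* `Swap`$(G,T)$ *such that $\rho(T')\le2e^{2\gamma}\rho(T)$ whenever $T'$ scores no higher than $T$.*

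*(b) At most $2nq$ calls give a satisfiable formula $H=$* `Slice`$(G,T)$ *over $T$ with $\mathrm{TV}(\mu_H,\mu^T)\le5\rho(T)$.*

*All these calls involve at most two copies of $S$.*

*Proof.* Write two independent assignments as $y=(s,t)$ and $y'=(s',t')$, where $s,s'$ are their parts on $T$. Put

$$R_y(y')=G(s',t)\wedge G(s,t'),\qquad\sigma(T)=\frac{P[G(y)\wedge G(y')\wedge\neg R_y(y')]}{P[G]^2}.$$

**Part (a).** We claim that $\rho(T)\le\sigma(T)\le2\rho(T)$.

The events $G(y)\wedge G(y')$ and $R_y(y')$ both have probability $P[G]^2$. By (3), the two conditional laws of $(y,y')$ are at distance $\sigma(T)$. Their marginals on $y$ are $\mu$ and $\mu^T\otimes\mu^{S\setminus T}$, which proves the first inequality.

If $y,y'$ are drawn from $\mu$, then $(s',t)$ and $(s,t')$ each have law $\mu^T\otimes\mu^{S\setminus T}$. Each therefore falsifies $G$ with probability at most $\rho(T)$, which proves the second inequality.

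The score is the estimated numerator of $\sigma(T)$. If $T'$ scores no higher than $T$, then $\rho(T')\le\sigma(T')\le e^{2\gamma}\sigma(T)\le2e^{2\gamma}\rho(T)$.

**Part (b).** For a model $y$ of $G$, view $R_y$ as a formula in $y'$, and let $\psi(y)=P[G\oplus R_y]/P[G]$. We have

$$\mathbb E_{y\sim\mu}P[G\wedge\neg R_y]=\sigma(T)P[G],\qquad\mathbb E_{y\sim\mu}P[R_y]\le\frac{P[G(s',t)\wedge G(s,t')]}{P[G]}=P[G].$$

Since $P[G\oplus R_y]=2P[G\wedge\neg R_y]+P[R_y]-P[G]$, it follows that $\mathbb E_\mu\psi\le2\sigma(T)\le4\rho(T)$.

We fix $y$ one variable at a time by the method of conditional expectations. For a partial assignment $\tau$ consistent with $G$,

$$\mathbb E_\mu[\psi\mid\tau]=\frac1{P[G]}\cdot\frac{P[\tau(y)\wedge G(y)\wedge(G(y')\oplus R_y(y'))]}{P[\tau\wedge G]}.$$

For each value of the next variable, two calls decide whether it is consistent with $G$ and estimate the last fraction within a factor $e^{2\gamma}$. Some consistent value does not increase the conditional expectation. Choosing the smallest estimate therefore increases it by a factor of at most $e^{4\gamma}$. We end with a model $y=(s,t)$ satisfying $\psi(y)\le4e^{4\gamma n}\rho(T)\le5\rho(T)$.

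Return $H=G(\cdot,t)$, which is satisfied by $s$. The marginal of $\mu_{R_y}$ on $T$ is $\mu_H$. By (3), $\mathrm{TV}(\mu_H,\mu^T)\le d(R_y,G)\le\psi(y)$. ∎

**Theorem 5.** *Let $0<\varepsilon\le1$. The linear program of Algorithm 1 is feasible. For any of its solutions and all terms $A,B$, selected or not,*

$$|(\tilde c_A-c_A)-(\tilde c_B-c_B)|\le\varepsilon\,P[G_A\oplus G_B].$$

*Proof.* All formulas $H_{a,E}$ are satisfiable, and the conjunctions in lines 10 and 12 are over disjoint scopes. By Lemma 1, the values $\ln P[H_{a,E}]$ satisfy every requirement, so the program is feasible.

Fix a solution, and put

$$\eta_{a,E}=z_{a,E}-\ln P[H_{a,E}],\qquad\eta_{ab}=\sum_{E\in\mathcal B_{a,b}}\eta_{a,E}.$$

For each requirement, the solution and the true values lie in the same interval. Hence

$$|\eta_{a,E}-\eta_{a,E'}-\eta_{a,E''}|\le5\gamma\,d(H_{a,E},H_{a,E'}\wedge H_{a,E''}),\tag{4}$$

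$$|\eta_{ab}-\eta_{ba}|\le5\gamma\,d(K_{a,b},K_{b,a}).\tag{5}$$

A term containing a node of count $0$ is treated as $\bot$. Assume for now that $A,B\ne\bot$. Line 5 forces the constant of a dummy node to be $1$. We may thus add dummy nodes so that the scopes in $A$, and those in $B$, each partition $Y$.

Let $\bar d=d(G_A,G_B)$, and let $\eta_A=\sum_{a\in A}\eta_{a,S_a}$, so that $\tilde c_A=c_Ae^{\eta_A}$. We will show that

$$|\eta_A-\eta_B|\le\varepsilon\bar d/3.\tag{6}$$

Write $\mu_a=\mu_{G_a}$, and let $\rho_a$ be the corresponding function $\rho$. Note that $\mu_{G_A}=\bigotimes_{a\in A}\mu_a$, and likewise for $B$.

**Step 1: the relevant blocks are almost independent.** Fix $a\in A$. The marginal of $\mu_{G_B}$ on $S_a$ is within $\bar d$ of $\mu_a$. Under this marginal, each set $S_a\cap S_b$ with $b\in B$ is independent of the rest of $S_a$. Lemma 2(a) gives $\rho_a(S_a\cap S_b)\le3\bar d$ for all $b\in B$.

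Call an iteration of line 6 for $a$ *early* if it comes no later than the last one whose node belongs to $B$. By the sorting and Lemma 3(a), the node $b'$ of any early iteration satisfies

$$\rho_a(S_a\cap S_{b'})\le6e^{2\gamma}\bar d\le7\bar d.\tag{7}$$

The blocks of $a$ form a binary tree with root $S_a$ and fewer than $|S_a|$ splits. A block $E$ created in an early iteration is the intersection of fewer than $n$ sets, one for each split above it. Each of these sets is of the form in (7), or is the complement in $S_a$ of such a set. Lemmas 2(d) and 3(b) give

$$\rho_a(E)\le14n\bar d,\qquad\mathrm{TV}(\mu_{H_{a,E}},\mu_a^E)\le70n\bar d.\tag{8}$$

Both bounds also hold for $E=S_a$, where the left-hand sides are zero.

**Step 2: from nodes to intersections.** Consider a split made in an early iteration. By Lemma 2(b), (7) and (8),

$$d(H_{a,E},H_{a,E'}\wedge H_{a,E''})\le3\cdot70n\bar d+7\bar d\le217n\bar d.$$

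For each $b\in B$ overlapping $a$, the family $\mathcal B_{a,b}$ partitions $S_a\cap S_b$. Together, these families partition $S_a$ into nodes of the tree. They are therefore the leaves of a full binary subtree with root $S_a$, and all splits of this subtree are early. Summing (4) over these splits gives

$$\Big|\eta_{a,S_a}-\sum_{b\in B}\eta_{ab}\Big|\le5\gamma\cdot217\,n|S_a|\,\bar d.$$

Here and below, sums range over overlapping pairs. Summing over $a\in A$, and arguing symmetrically for $B$, we obtain

$$\Big|\eta_A-\sum_{a\in A,\,b\in B}\eta_{ab}\Big|+\Big|\eta_B-\sum_{a\in A,\,b\in B}\eta_{ba}\Big|\le5\gamma\cdot434\,n^2\bar d.\tag{9}$$

**Step 3: matching the two sides.** Let $a\in A$ and $b\in B$ overlap in $T=S_a\cap S_b$. The family $\mathcal B_{a,b}$ has at most $|T|$ blocks, all satisfying (8). By Lemma 2(c),

$$\mathrm{TV}(\mu_{K_{a,b}},\mu_a^T)\le(70+14)\,n|T|\,\bar d.$$

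The same holds with $a$ and $b$ exchanged. Also $\mathrm{TV}(\mu_a^T,\mu_b^T)\le\bar d$, since these are marginals of $\mu_{G_A}$ and $\mu_{G_B}$. Hence $d(K_{a,b},K_{b,a})\le169\,n|T|\,\bar d$.

The sets $T$ partition $Y$. Summing (5) and adding (9) therefore gives

$$|\eta_A-\eta_B|\le5\gamma(169+434)n^2\bar d=3015\,\gamma n^2\bar d\le\varepsilon\bar d/3,$$

which is (6).

**Step 4: from logarithms to counts.** Applying (6) with the term made of all dummy nodes gives $|\eta_A|,|\eta_B|\le\varepsilon/3$. We have

$$(\tilde c_A-c_A)-(\tilde c_B-c_B)=(c_A-c_B)(e^{\eta_A}-1)+c_B(e^{\eta_A}-e^{\eta_B}).$$

Both $|c_A-c_B|$ and, by (3), $c_B\bar d$ are at most $P[G_A\oplus G_B]$. Each of the two summands thus has absolute value at most $(\varepsilon/3)e^{1/3}P[G_A\oplus G_B]$. The claim follows because $2e^{1/3}<3$.

Finally, if exactly one term is $\bot$, say $B$, the claim reads $c_A|e^{\eta_A}-1|\le\varepsilon c_A$, which follows from $|\eta_A|\le\varepsilon/3$. If both are $\bot$, it is trivial. ∎

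### A.1 Theorem 1

*Proof.* Let $h(\omega)=\tilde c_{A(\omega)}-c_{A(\omega)}$. This function does not depend on $\theta$, and $\tilde P[F]-P[F]=\mathbb Eh$ by (2). Fix $D\in\mathcal D_T$ and put $h_u=\mathbb E[h\mid D=u]$. Differentiating the softmax gives

$$\partial_w\tilde P[F]-\partial_wP[F]=p_w\sum_up_u(h_w-h_u).\tag{10}$$

Under the first hypothesis, $h$ takes values in $[-\varepsilon/(1+\varepsilon),\varepsilon]$, an interval of length $\lambda$. Thus (10) has absolute value at most $p_w(1-p_w)\lambda\le\lambda/4$.

The coordinates (10) belonging to $D$ form the vector $\Sigma\mathbf h$, where $\mathbf h=(h_u)_u$ and $\Sigma=\mathrm{diag}(p)-pp^\top$. This matrix is positive semidefinite. Its absolute row sums are $2p_w(1-p_w)\le1/2$, so its eigenvalues are at most $1/2$. Hence

$$\|\Sigma\mathbf h\|_2^2\le\tfrac12\mathbf h^\top\Sigma\mathbf h=\tfrac12\mathrm{Var}\big(\mathbb E[h\mid D]\big).$$

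By independence, the functions $\mathbb E[h\mid D]-\mathbb Eh$ are projections of $h-\mathbb Eh$ onto mutually orthogonal subspaces. Bessel's inequality gives

$$\|\nabla\tilde P[F]-\nabla P[F]\|_2^2\le\tfrac12\mathrm{Var}(h).\tag{11}$$

Since $\mathrm{Var}(h)\le\lambda^2/4$, the Euclidean bound follows.

In the example of Section 4, the errors on the two logits tend to $-\lambda/4$ and $\lambda/4$ as $t\to0$. Both bounds are therefore optimal.

Inequality (11) holds for any constants. Under the last hypothesis, each fixed $\omega$ has $|h(\omega)|\le\varepsilon$ with probability at least $1-\delta$, and $|h(\omega)|\le1$ always. The expectation of $h(\omega)^2$ over the constants is thus at most $\varepsilon^2+\delta$. Averaging over $\omega$ and using (11) completes the proof. ∎

### A.2 Theorem 2

*Proof.* After the $m$ calls of line 1, the algorithm uses `Swap` at most $(m+n)^2$ times, `Slice` at most $2mn$ times, and `Compare` $O((m+n)^2)$ times. The claims on the calls follow from Lemmas 1 and 3. The linear program has polynomial bit size, so it is solved in polynomial time.

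Since the circuit is separated, the selected term depends only on the assignment $x$ of the variables outside $Y$. Induction on the circuit gives $F|_x\equiv G_{A(x)}$. With $h$ as in Appendix A.1, Theorem 5 gives

$$|h(x)-h(x')|\le\varepsilon\,P[F|_x\oplus F|_{x'}]\qquad\text{for all }x,x'.$$

Let $x$ and $x'$ give $D$ the values $w$ and $u$ and agree elsewhere. Averaging over their common part gives $|h_w-h_u|\le\varepsilon P[F|_w\oplus F|_u]$. By (10), the error on the derivative is at most $\varepsilon\,\mathrm{Piv}_w$. This equals $\varepsilon|\partial_wP[F]|$ when $F$ is monotone in $w$.

Theorem 5 with $B=\bot$ and with $B=\emptyset$ gives $|h(x)|\le\varepsilon c_{A(x)}$ and $|h(x)|\le\varepsilon(1-c_{A(x)})$. Averaging over $x$ proves the bound on $\tilde P[F]$. The constants do not depend on $\theta$, so all these bounds hold for every $\theta$. ∎

### A.3 Theorem 3

*Proof.* Let $Q$ be the product of the denominators of the known probabilities. The true vector of constants $c$ belongs to $\Gamma=\{0,1/Q,\dots,1\}^m$. For $c'\in\Gamma$ and an assignment $x$ of $\mathcal D_T$, let $f_{c'}(x)$ be the value of the circuit with constants $c'$ and with the trainable variables fixed to $x$.

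We use two kinds of *tests* $i$, each with a function $\Delta_i$:

- an assignment $x$, with $\Delta_i(c')=f_{c'}(x)$;
- a pair $x,x'$ differing in one variable, where they take values $w,u$ with $F|_u\models F|_w$, and $\Delta_i(c')=f_{c'}(x)-f_{c'}(x')$.

Calls decide satisfiability, so the pairs $(w,u)$ with $F|_u\models F|_w$ can be listed beforehand. The true value $\Delta_i(c)$ is $P[F|_x]$ or $P[F|_x\wedge\neg F|_{x'}]$, so one call approximates it.

Let $\phi(c')\in[0,1]^N$ list the products of at most $r$ distinct coordinates of $c'$, where $N\le(m+1)^r$. By (2), $\Delta_i(c')=\langle v_i,\phi(c')\rangle$ for a vector $v_i$ with $\|v_i\|_1\le2$ whose entries are multiples of $1/Q$. Thus $\Delta_i(c')$ is a multiple of $\zeta=Q^{-(r+1)}$.

Choose a positive integer $J=O\big(N\log(2N/(\varepsilon\zeta))\big)$ such that

$$2^J>\big(1+324NJ^3/(\varepsilon\zeta)^2\big)^N,\tag{12}$$

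and use the tolerance $\gamma=\varepsilon/(9J)$.

**Algorithm.** Keep a list of tests with their estimates, initially empty. Let $\mathcal K$ be the set of $c'\in\Gamma$ such that each listed estimate is a $\gamma$-approximation of the corresponding $\Delta_i(c')$. We always have $c\in\mathcal K$. While there are a test $i$ and $c',c''\in\mathcal K$ with

$$|\Delta_i(c')-\Delta_i(c'')|>\varepsilon|\Delta_i(c'')|,\tag{13}$$

estimate $\Delta_i(c)$ and add $i$ to the list. At the end, return any $\tilde c\in\mathcal K$. These are NP search problems, which we solve with polynomially many satisfiability calls.

**Correctness.** At termination, taking $c'=\tilde c$ and $c''=c$ gives $|\Delta_i(\tilde c)-\Delta_i(c)|\le\varepsilon\Delta_i(c)$ for every test. Averaging the tests of the first kind bounds the error on $P[F]$. Averaging those of the second kind and using (10) gives the bound on the derivative whenever $F$ is monotone in $w$.

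**Number of rounds.** Put $g_i=v_i/\max(\Delta_i(c),\zeta)$. When $t$ tests are listed, let

$$V_t=\frac{\gamma^2}NI+\sum_{j\text{ listed}}g_jg_j^\top.$$

Suppose that $t<J$ and that (13) holds. Let $c^*\in\{c',c''\}$ maximize $s=|\Delta_i(c^*)-\Delta_i(c)|$. By (13), $2s>\varepsilon(\Delta_i(c)-s)$, so $s\ge\varepsilon\Delta_i(c)/3$. Also $s>0$, so $s\ge\zeta$. The vector $\xi=\phi(c^*)-\phi(c)$ therefore satisfies $|\langle g_i,\xi\rangle|\ge\varepsilon/3$.

For a listed test $j$, the values $\Delta_j(c^*)$ and $\Delta_j(c)$ are within a factor $(1+\gamma)^2$, so $|\langle g_j,\xi\rangle|\le3\gamma$. Since $\|\xi\|_2^2\le N$, we get $\xi^\top V_t\xi\le\gamma^2(1+9t)\le9\gamma^2J$. By Cauchy–Schwarz,

$$g_i^\top V_t^{-1}g_i\ge\frac{\langle g_i,\xi\rangle^2}{\xi^\top V_t\xi}\ge\frac{\varepsilon^2}{81\gamma^2J}\ge1.$$

Hence $\det V_{t+1}=(1+g_i^\top V_t^{-1}g_i)\det V_t\ge2\det V_t$.

On the other hand, $\|g_j\|_2\le2/\zeta$. After $J$ rounds we would therefore have

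$$2^J\le\frac{\det V_J}{\det V_0}\le\Big(1+\frac{4NJ}{\gamma^2\zeta^2}\Big)^N,$$

which contradicts (12). The algorithm thus stops after fewer than $J$ rounds. ∎

### A.4 Theorem 4

*Proof.* Let $G$ be a CNF formula over $k$ uniform bits, with $\#G$ models. For an integer $0\le j<2^k$, let $y_0$ be a new known variable with probability $(j+\frac12)/2^k$. Let $x$ be trainable, and consider

$$F=(\neg x\vee G)\wedge(x\vee y_0).$$

Branching on $x$ gives a separated circuit with the two approximation nodes $G$ and $y_0$. When $x$ has probability $1/2$, the derivative for $x=\top$ is $(\#G-j-\frac12)/2^{k+2}$, which is nonzero. Its sign decides whether $\#G>j$.

Majority voting and binary search then compute $\#G$, so $\mathrm P^{\#\mathrm P}\subseteq\mathrm{BPP}^{\mathrm{NP}}$. Toda's theorem [12] states that $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$, and the relativized Sipser–Lautemann theorem gives $\mathrm{BPP}^{\mathrm{NP}}\subseteq\Sigma_3^p$. Hence $\mathrm{PH}=\Sigma_3^p$. ∎
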